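\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\W}{\mathcal W}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A Short Duality Argument for Fokker-Planck Control of Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Parkinson and Roy that a Fokker-Planck epidemic model has an optimal control among controls with a given bound on their total variation. The proof uses one duality identity with a fixed adjoint state. It needs no compactness or convergence of states, no convexity of the control cost, and no Lipschitz dependence on the control. We work with nondegenerate noise, which we show is necessary for the well-posedness statement on which their theorem rests. A separate argument gives existence for degenerate noise on an invariant domain. For nondegenerate noise, the same identity yields the Pontryagin minimum principle over those control values that the variation bound leaves available. Without such a restriction the principle is false, as two examples show.
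\end{abstract}

\maketitle

\section{Introduction}

When both the dynamics and the initial state of an epidemic are uncertain, it is natural to control the probability distribution of the state. Parkinson and Roy \cite{PR} do this for a stochastic susceptible-infected-recovered (SIR) model. Their controls depend on time, enter both the drift and the diffusion, and have total variation at most $M$. Their main theorem \cite[Theorem 3.1]{PR} gives the existence of an optimal control, and it is accompanied by a Pontryagin minimum principle (PMP) \cite[Theorem 3.2]{PR}. In this note we derive the existence theorem and a corrected PMP from a single identity.

Existence proofs for such problems usually identify the limit of the states along a minimizing sequence; see, for example, \cite[Theorem 3.1]{AT}. In \cite{PR}, and again for feedback controls in \cite{PR2}, the control-to-state map is shown to be weakly closed and then weak-strong continuous, using the Aubin-Lions lemma and a subsequence principle. Weak lower semicontinuity of the cost finishes the proof. The most direct PDE argument we know is that of Ani\c{t}a and Di Persio \cite[Proposition 3.1 and Theorem 3.2]{AD}, who obtain convergence of the states in a related model from a stability estimate and dominated convergence. In \cite{PR,PR2,AD} the PMP then requires a duality identity and further remainder estimates. These involve perturbed adjoint states in \cite{PR,PR2} and second order regularity in \cite{PR2,AD}.

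We observe that, for the problem of \cite{PR}, the duality identity makes the analysis of the control-to-state map unnecessary. Once the adjoint state is frozen at the limit control, the states along a minimizing sequence need only be \emph{bounded}. The same choice of adjoint reduces the PMP to the weak convergence of one time average.

The ingredients are not new. The identity is an exact increment formula of a kind going back to Rozonoer \cite{Roz}. Fokker-Planck versions appear in \cite{BB}, \cite{CPSA} and \cite[Lemma 3.2]{PR}, and \cite{CPSA} also freezes the adjoint at the reference control. We include its proof. Helly's theorem is already used in \cite{PR}, our use of dominated convergence parallels that in \cite{AD}, and needle variations are classical. Our contribution is the shorter route through these tools.

Two points in the statements of \cite{PR} need care. First, nondegeneracy of the noise is not listed there as a hypothesis, but the analysis starts from well-posedness in $L^2(0,T;H^1)$ for all $L^2$ data. We show that this forces nondegeneracy, so assuming it loses no case in which that starting point is valid. Since \cite{PR} also describes degenerate noise on an invariant domain, we prove existence in that setting too, with the state understood as the density of the process. Second, the PMP is false as stated in \cite{PR}, because a needle variation can violate the variation bound. For nondegenerate noise we prove it over an explicit set of control values, and we recover the original conclusion when the bound is absent or has enough slack.

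Section~\ref{sec:model} sets up the problem, and section~\ref{sec:analysis} contains the two main proofs. Section~\ref{sec:hyp} treats the two points just raised and is not used in section~\ref{sec:analysis}. We conclude in section~\ref{sec:conclusion}.

\section{The controlled SIR model and its Fokker-Planck equation}\label{sec:model}

A \emph{control} is a measurable map $u:[0,T]\to R_U=\prod_{i=1}^3[0,m_i]$. The susceptible and infected populations $X=(S,I)$ obey
\begin{equation}\label{eq:SDE}
dX_j=F_j(X,u)\,dt+\sigma_j(X,u)\,dW_j,\qquad
F(x,w)=\begin{bmatrix} b-(1-w_1)\beta x_1x_2-(w_2+\delta)x_1\\ (1-w_1)\beta x_1x_2-(\gamma+w_3+\delta)x_2\end{bmatrix},
\end{equation}
where $W_1,W_2$ are independent Brownian motions. Let $\Omega\subset\R^2$ be a bounded Lipschitz domain and let $f_0\in L^2(\Omega)$ be a probability density. The state equation is
\begin{equation}\label{eq:FP}
\partial_tf+\nabla\cdot\big(F(x,u)f\big)=\frac12\sum_{j=1}^2\partial_j^2\big(\sigma_j^2(x,u)f\big)\quad\text{in }Q=\Omega\times(0,T),\qquad f(0)=f_0,
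\end{equation}
with zero flux through $\partial\Omega$.

We use the regularity assumed in \cite{PR}, with the coefficient bounds made explicit. For $x$ in a neighborhood of $\overline\Omega$ and $w\in R_U$, each $\sigma_j^2$ is continuous, and is $C^2$ in $x$ with bounded first and second $x$-derivatives. Then $\partial_j\sigma_j^2$ is continuous on $\overline\Omega\times R_U$, being a uniform limit of difference quotients.

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let $V=H^1(\Omega)$, with dual $V'$ and pairing $\langle\cdot,\cdot\rangle$. Define $A(w):V\to V'$ by
\[
\langle A(w)y,p\rangle=\sum_{j=1}^2\int_\Omega\Big(\frac12\partial_j\big(\sigma_j^2(x,w)y\big)-F_j(x,w)y\Big)\partial_jp\,dx .
\]
The map $w\mapsto A(w)$ is continuous in operator norm. The weak form of \eqref{eq:FP}, including its boundary condition, is $f'+A(u)f=0$ with $f(0)=f_0$ and $f\in\W=\W(0,T)$, where
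\[
\W(t,s)=\{y\in L^2(t,s;V):y'\in L^2(t,s;V')\}.
\]
This space embeds continuously in $C([t,s];L^2(\Omega))$. For $y,p\in\W(t,s)$, the function $(y,p)$ is absolutely continuous with derivative $\langle y',p\rangle+\langle p',y\rangle$ \cite[Ch.~XVIII, \S1]{DL}.

We call the noise \emph{nondegenerate} if
\begin{equation}\label{eq:E}\tag{E}
\sigma_1^2,\sigma_2^2>0\quad\text{on }\overline\Omega\times R_U.
\end{equation}
Compactness and Young's inequality then give $\langle A(w)y,y\rangle\ge\theta\|y\|_V^2-\lambda\|y\|^2$, with $\theta>0$ and $\lambda$ independent of $w$. Hence the theorem of Lions and its energy estimate apply \cite[Ch.~III, Theorem 1.2]{Lions}, \cite[Ch.~XVIII, \S3]{DL}. This is all the parabolic theory that our main proofs use.

\begin{proposition}[Lions]\label{prop:Lions}
Assume \eqref{eq:E}. Let $u$ be a control, $0\le t<s\le T$, $y_0\in L^2(\Omega)$ and $h\in L^2(t,s;V')$. Then $y'+A(u)y=h$, $y(t)=y_0$ has a unique solution in $\W(t,s)$, and
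\begin{equation}\label{eq:energy}
\max_{[t,s]}\|y\|^2+\int_t^s\|y\|_V^2\,dr\le C\Big(\|y_0\|^2+\int_t^s\|h\|_{V'}^2\,dr\Big),
\end{equation}
with $C$ independent of $u,t,s,y_0,h$. The same holds with the transpose $A(u)^*$ in place of $A(u)$.
\end{proposition}

Denote the solution of \eqref{eq:FP} by $f_u$. Let $\ell:R_U\to\R$ be continuous, $K\in L^2(\Omega)$, $G\in L^2(Q)$ and $M>0$. The control problem is
\begin{equation}\label{eq:OC}
\min_{u\in\Uad}J(u),\qquad J(u)=\int_0^T\ell(u)\,dt+(K,f_u(T))+\int_0^T(G,f_u)\,dt,
\end{equation}
where $\Uad$ is the set of controls with $TV(u_i)\le M$ for $i=1,2,3$. We allow $M=\infty$, in which case every control is admissible. As in \cite{PR},
\begin{equation}\label{eq:TV}
TV(h)=\sup\Big\{\int_0^Th\varphi'\,dt:\varphi\in C^1[0,T],\ |\varphi|\le1\Big\}.
\end{equation}
This is the usual essential variation plus $|h(0+)|+|h(T-)|$. Apart from Example 1, everything below also holds for the usual variation. Controls of bounded variation are taken to be right continuous.

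\section{Analysis of the control problem}\label{sec:analysis}

We begin with existence. Compared with \cite[Theorem 3.1]{PR}, we do not need $\ell$ to be convex, $\sigma_j^2$ to be Lipschitz in $w$, or $K,G$ to be bounded.

\begin{theorem}\label{thm:exist}
Assume \eqref{eq:E} and $M<\infty$. Then \eqref{eq:OC} has a solution $u^*\in\Uad$, with state $f_{u^*}\in\W$.
\end{theorem}

For a control $u$, proposition~\ref{prop:Lions} with time reversed gives a unique adjoint state $q_u\in\W$ satisfying
\begin{equation}\label{eq:adj}
q_u'=A(u)^*q_u+G,\qquad q_u(T)=-K.
\end{equation}
For $y,p\in V$ and $w\in R_U$, set
\[
H(y,p,w)=\ell(w)+\langle A(w)y,p\rangle .
\]
These are the adjoint equation and the Hamiltonian of \cite{PR}, written in weak form.

\begin{lemma}\label{lem:id}
Assume \eqref{eq:E}. For all controls $u$ and $v$,
\begin{equation}\label{eq:id}
J(v)-J(u)=\int_0^T\Big[\ell(v)-\ell(u)+\big\langle(A(v)-A(u))f_v,q_u\big\rangle\Big]dt.
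\end{equation}
\end{lemma}

\begin{proof}
The product rule gives $\frac{d}{dt}(f_v,q_u)=(G,f_v)-\langle(A(v)-A(u))f_v,q_u\rangle$. Integrating,
\[
J(v)=-(f_0,q_u(0))+\int_0^T\Big[\ell(v)+\big\langle(A(v)-A(u))f_v,q_u\big\rangle\Big]dt.
\]
Subtract the same formula with $v=u$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:exist}]
Let $u^k\in\Uad$ satisfy $J(u^k)\to\inf_{\Uad}J$. These controls are uniformly bounded and have uniformly bounded variation. By Helly's selection theorem we may assume that they converge a.e.\ to a control $u^*$, and $u^*\in\Uad$ by \eqref{eq:TV}. By \eqref{eq:id} and the Cauchy-Schwarz inequality,
\[
|J(u^k)-J(u^*)|\le\int_0^T|\ell(u^k)-\ell(u^*)|\,dt+\|f_{u^k}\|_{L^2(0,T;V)}\Big(\int_0^T\|A(u^k)-A(u^*)\|_{V\to V'}^2\|q_{u^*}\|_V^2\,dt\Big)^{1/2}.
\]
The norms of $f_{u^k}$ are bounded by \eqref{eq:energy}, and both integrals tend to zero by dominated convergence. Thus $J(u^*)=\inf_{\Uad}J$.
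\end{proof}

\begin{remark}
Condition \eqref{eq:E} was used only to know that the states and the adjoint exist in $\W$ and that the states are bounded in $L^2(0,T;V)$. The proof applies unchanged to any data for which these facts hold.
\end{remark}

The same identity gives the minimum principle.

\begin{theorem}\label{thm:PMP}
Assume \eqref{eq:E} and $0<M\le\infty$. Let $u^*$ solve \eqref{eq:OC}, and put $f=f_{u^*}$, $q=q_{u^*}$ and
\[
R(t)=\big\{w\in R_U:TV(u_i^*)+2|w_i-u_i^*(t)|\le M\text{ for }i=1,2,3\big\}.
\]
Then, for almost every $t\in(0,T)$,
\[
H(f(t),q(t),u^*(t))=\min_{w\in R(t)}H(f(t),q(t),w).
\]
\end{theorem}

\begin{proof}
For $s>t$, write $[h]_s=\frac1{s-t}\int_t^sh(r)\,dr$. Fix $t\in(0,T)$ such that $f(t),q(t)\in V$ and such that $t$ is a mean-square Lebesgue point of each of
\[
\ell(u^*)\in L^2(0,T),\qquad q\in L^2(0,T;V),\qquad A(u^*)^*q\in L^2(0,T;V').
\]
Almost every $t$ qualifies, by the Lebesgue differentiation theorem for Bochner integrals.

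Given $w\in R(t)$, let $v=w$ on $(t,s)$ and $v=u^*$ elsewhere. The variation of $v_i$ on $[t,s]$ is
\[
|w_i-u_i^*(t)|+|u_i^*(s)-w_i|\le2|w_i-u_i^*(t)|+|u_i^*(s)-u_i^*(t)|.
\]
Hence $TV(v_i)\le TV(u_i^*)+2|w_i-u_i^*(t)|$, and $v\in\Uad$. On $[t,s]$, the state $f_v$ agrees with the solution $y\in\W(t,T)$ of $y'+A(w)y=0$, $y(t)=f(t)$. With $g=(A(w)-A(u^*))^*q$, optimality and \eqref{eq:id} give
\begin{equation}\label{eq:needle}
0\le\frac{J(v)-J(u^*)}{s-t}=\ell(w)-[\ell(u^*)]_s+\big\langle g(t),[y]_s\big\rangle+\big[\langle g-g(t),y\rangle\big]_s .
\end{equation}

The function $z=y-f(t)$ solves $z'+A(w)z=-A(w)f(t)$ with $z(t)=0$. Its source is constant in time, so \eqref{eq:energy} shows that $[\|z\|_V^2]_s$, and hence $[\|y\|_V^2]_s$, is bounded as $s\downarrow t$. Since $[\|g-g(t)\|_{V'}^2]_s\to0$, the last term of \eqref{eq:needle} tends to zero. The averages $[y]_s$ are bounded in $V$, and they converge to $f(t)$ in $L^2(\Omega)$ by continuity of $y$. They therefore converge to $f(t)$ weakly in $V$. Letting $s\downarrow t$ in \eqref{eq:needle}, we obtain
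\[
0\le\ell(w)-\ell(u^*(t))+\langle g(t),f(t)\rangle=H(f(t),q(t),w)-H(f(t),q(t),u^*(t)).
\]
As $u^*(t)\in R(t)$, the theorem follows.
\end{proof}

\begin{corollary}[Minimization over all control values]\label{cor:PMP}
In the setting of theorem~\ref{thm:PMP}, suppose that one of the following holds:
\begin{itemize}
\item[(a)] $M=\infty$;
\item[(b)] $TV(u_i^*)+2m_i\le M$ for each $i$;
\item[(c)] $TV(u_i^*)<M$ for each $i$, $\ell$ is convex, and $\sigma_1^2,\sigma_2^2$ are affine in $w$.
\end{itemize}
Then
\begin{equation}\label{eq:PMP}\tag{PMP}
H(f(t),q(t),u^*(t))=\min_{w\in R_U}H(f(t),q(t),w)\quad\text{for a.e. }t\in(0,T).
\end{equation}
\end{corollary}

\begin{proof}
In cases (a) and (b), $R(t)=R_U$. In case (c), $R(t)$ is a neighborhood of $u^*(t)$ in $R_U$ and $H$ is convex in $w$, so the local minimum is global.
\end{proof}

\section{The role of the hypotheses}\label{sec:hyp}

In \cite[Theorem 3.2]{PR}, \eqref{eq:PMP} is asserted for every solution of \eqref{eq:OC} with $M<\infty$. In each of the following examples no admissible control satisfies \eqref{eq:PMP}, although an optimal control exists.

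\medskip
\noindent{\bf Example 1.} Take any noise covered by theorem~\ref{thm:exist} or by proposition~\ref{prop:deg} below. Let $K=0$, $G=0$, $\ell(w)=m_1-w_1$ and $0<M<2m_1$. The adjoint state is zero, so $H=\ell$ and \eqref{eq:PMP} forces $u_1=m_1$ a.e. But then $TV(u_1)=2m_1>M$.

\medskip
\noindent{\bf Example 2.} Failure occurs for every finite $M$, with either convention for the variation. Take $\Omega=(0,1)^2$, $T=2\pi$, $\sigma_j^2=2$, $f_0=1$, $\ell=0$, $K=0$ and $R_U=\{0\}\times[0,\eps]\times\{0\}$ with $0<\eps\le1$. For an integer $N\ge1$, let
\[
\psi=\sin(Nt)\cos(\pi x_1),\qquad G=\partial_t\psi+\Delta\psi+F(x,0)\cdot\nabla\psi .
\]
Then $G$ is bounded and $\psi$ is the adjoint state of the zero control. Let $u$ be any control. The constants below do not depend on $u$, $N$ or $\eps$.

Since $\langle(A(w)-A(0))y,p\rangle=w_2\int_\Omega x_1y\,\partial_1p\,dx$, estimate \eqref{eq:energy} gives $\|q_u-\psi\|_{L^2(0,T;V)}\le C\eps$. Thus $H(f_u,q_u,w)$ is affine in $w_2$ with slope $\rho(t)-\mu(t)\sin(Nt)$, where
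\[
\int_0^T|\rho|\,dt\le C_1\eps,\qquad \mu(t)=\pi\int_\Omega x_1\sin(\pi x_1)f_u(x,t)\,dx.
\]
Testing the state equation with $1$ and with the negative part of $f_u$ shows that $f_u(t)$ is a probability density. Its $L^2$ norm is bounded by \eqref{eq:energy}, so at least half its mass lies in a fixed strip $\kappa\le x_1\le1-\kappa$ with $\kappa>0$. Hence $\mu\ge\mu_0>0$. Fix $\eps\le\min\{1,\mu_0/C_1\}$.

If the slope is a.e.\ nonnegative or a.e.\ nonpositive on one of the $N$ periods of $\sin(Nt)$, that period contributes at least $2\mu_0/N$ to $\int|\rho|$. There are thus at most $N/2$ such periods. On each of the others, \eqref{eq:PMP} forces $u_2$ to take both values $0$ and $\eps$ on sets of positive measure. This gives $TV(u_2)\ge\eps N/2$, which exceeds $M$ once $N>2M/\eps$.

\medskip
We turn to nondegeneracy. The next two propositions are proved in the appendix. The first shows that \eqref{eq:E} is implied by the well-posedness asserted in \cite[Proposition 2.1]{PR}.

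\begin{proposition}\label{prop:nec}
Suppose that \eqref{eq:FP} has a solution in $\W$ for every constant control and every probability density $f_0\in L^2(\Omega)$. Then \eqref{eq:E} holds.
\end{proposition}

For degenerate noise and general data, one must therefore leave $\W$. On an invariant domain the natural state is the density of the process, and the existence theorem remains true.

\begin{proposition}\label{prop:deg}
Let $M<\infty$, and do not assume \eqref{eq:E}. Let $X(0)$ have density $f_0$ and be independent of the noise. Suppose that, for each $u\in\Uad$, the solution of \eqref{eq:SDE} stays in $\Omega$ almost surely. Then $X(t)$ has a density $f_u(t)\in L^2(\Omega)$, which solves \eqref{eq:FP} with zero flux in the sense that
\begin{equation}\label{eq:veryweak}
(f_u(t),\varphi)=(f_0,\varphi)+\int_0^t\Big(f_u,\,F(\cdot,u)\cdot\nabla\varphi+\frac12\sum_{j=1}^2\sigma_j^2(\cdot,u)\partial_j^2\varphi\Big)dr
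\end{equation}
for all $\varphi\in C^2(\R^2)$. With this state, \eqref{eq:OC} has a solution.
\end{proposition}

\section{Conclusions \& Future Work}\label{sec:conclusion}

For nondegenerate noise, one duality identity and the basic energy estimate give both the existence of optimal controls and the minimum principle over $R(t)$. The variation bound supplies the compactness for the first result and causes the restriction in the second.

We have not proved a minimum principle for degenerate noise, where the state and adjoint may lack the regularity needed to define $H$. Nor do our results cover the coefficients simulated in \cite{PR}, which vanish on two sides of the unit square and do not leave it invariant. Finally, the proof of theorem~\ref{thm:PMP} uses that the control depends on time alone. For space-dependent controls in the diffusion, see \cite{Lou,PR2,AD}.

\section*{Appendix: Proofs of the Propositions from Section 4}

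\begin{proof}[Proof of proposition~\ref{prop:nec}]
Suppose that $\sigma_j^2(x_0,w)=0$ for some $x_0\in\overline\Omega$ and $w\in R_U$, and use the constant control $w$. By linearity, every complex-valued $L^2$ initial datum has a solution in $\W$. The solutions form a closed subspace of $\W$. By the open mapping theorem there is therefore a constant $C$ such that every datum of norm one has a solution with $\max_t\|f(t)\|\le C$ and $\|f\|_{L^2(0,T;V)}\le C$.

Given $\eps>0$, choose a real $\chi\in C_c^\infty(\Omega)$ with $\|\chi\|=1$, supported where $\sigma_j^2(\cdot,w)\le\eps$. Take such a solution with initial datum $\varphi=\chi e^{inx_j}$. For large $n$,
\[
\|A(w)^*\varphi\|=\Big\|F\cdot\nabla\varphi+\frac12\sum_k\sigma_k^2\partial_k^2\varphi\Big\|\le\eps n^2 .
\]
Hence $|(f(t),\varphi)|\ge1-C\eps n^2t\ge\frac12$ for $t\le\tau=(2C\eps n^2)^{-1}$, and $\tau\le T$ for large $n$. On the other hand, integration by parts in $x_j$ gives
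\[
n|(f(t),\varphi)|\le\|f(t)\|_V+C\|\partial_j\chi\|.
\]
For large $n$ it follows that $\|f(t)\|_V\ge n/4$ for a.e.\ $t\le\tau$. Thus $C^2\ge\tau n^2/16=(32C\eps)^{-1}$, which is false for small $\eps$.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:deg}]
We may take $\sigma_j\ge0$, absorbing its sign into the Brownian motion. By invariance, we may also multiply $F$ and $\sigma_j$ by a smooth cutoff equal to one near $\overline\Omega$, and then work on a large torus. A nonnegative $C^2$ function $a$ on the torus satisfies $|\nabla a|^2\le2\|D^2a\|_\infty a$ by Taylor's formula (Glaeser's inequality \cite{Gl}). So $\sigma_j$ is Lipschitz in $x$, uniformly in $w$, and \eqref{eq:SDE} has a unique strong solution.

We use the usual stability estimate twice. Fix $u\in\Uad$ and regard $F,\sigma$ as functions of $(x,t)$. Suppose that $F^k,\sigma^k$ are uniformly bounded, uniformly Lipschitz in $x$, and converge to $F,\sigma$ for a.e.\ $t$ and all $x$. Let $X^k$ be the corresponding solutions with $X^k(0)=X(0)$. The It\^o isometry, Gronwall's inequality and dominated convergence give
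\begin{equation}\label{eq:stab}
\mathbb E|X^k(t)-X(t)|^2\le C\,\mathbb E\int_0^T\big(|F^k-F|^2+|\sigma^k-\sigma|^2\big)(X(r),r)\,dr\longrightarrow0 .
\end{equation}

First we claim that, for smooth $\varphi$ and uniformly in $u$ and $t$,
\begin{equation}\label{eq:L2}
|\mathbb E\varphi(X(t))|\le C\|f_0\|\,\|\varphi\|_{L^2}.
\end{equation}
Approximate $u$ a.e.\ by step controls, and replace $\sigma_j^2$ by its mollification in $x$ at scale $1/k$, plus $1/k$. This preserves the bounds on second derivatives, and hence the Lipschitz bounds on the square roots. By \eqref{eq:stab}, it suffices to prove \eqref{eq:L2} for these approximations.

For them, $p(x,r)=\mathbb E[\varphi(X(t))^2\mid X(r)=x]\ge0$ solves the backward Kolmogorov equation classically between switching times \cite[Ch.~5]{Fr}. Integration over the torus gives
\[
-\frac{d}{dr}\int p\,dx=\int\Big(\frac12\sum_j\partial_j^2\sigma_j^2-\nabla\cdot F\Big)p\,dx\le C\int p\,dx,
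\]
so $\int p(x,0)\,dx\le e^{CT}\|\varphi\|_{L^2}^2$. Since $|\mathbb E\varphi(X(t))|\le\int f_0(x)\,p(x,0)^{1/2}\,dx$, the claim follows from the Cauchy-Schwarz inequality. Thus $X(t)$ has a density with $\|f_u(t)\|\le C\|f_0\|$, and It\^o's formula gives \eqref{eq:veryweak}.

Finally, as in theorem~\ref{thm:exist}, take a minimizing sequence $u^k$ converging a.e.\ to $u^*\in\Uad$. By \eqref{eq:stab} and the uniform $L^2$ bound, $f_{u^k}(t)\rightharpoonup f_{u^*}(t)$ in $L^2(\Omega)$ for every $t\in[0,T]$. Dominated convergence gives $J(u^k)\to J(u^*)$, so $u^*$ is optimal.
\end{proof}

\end{document}
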